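# Sensitivity Analysis Without the Run-Length Penalty for Circuit-Balanced Markovian Models of Dependable Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood ratio derivative estimators lose accuracy as simulation runs contain more transitions. We show that this loss can be avoided for a large class of finite Markov models. Split the generator into an arbitrary remainder and a part whose equilibrium flow is a sum of short circuits, such as a reversible chain or a collection of small independent subsystems. Assume that the circuit lengths are bounded and that both parts depend analytically on the parameter, with bounded relative derivatives. Then any unbiased simulator of unreliability, unavailability or mean time to failure, with bounded relative variance near the nominal parameter, yields a slightly biased derivative estimator. Up to logarithms, it needs $1+N$ times as many runs as the measure itself for the same absolute error. Here $N$ counts only transitions of the remainder.

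We also prove lower bounds for black-box algorithms, which may be adaptive and may restart from visited states. For reversible chains with a typical initial state, estimating the derivative of the mean time to failure to within $\varepsilon$ times that mean costs $\Theta(\varepsilon^{-2}\log^2(1/\varepsilon))$ runs in the worst case. On the same class, every unbiased estimator pays a worst-case factor proportional to the run length. Without circuit balance, every estimator does.

KEYWORDS: dependable systems, gradient estimators, likelihood ratios, reversibility, simulation complexity.

## 1 Introduction

This paper asks how much more it costs to simulate a sensitivity than to simulate the performance measure itself. Nakayama, Goyal and Glynn [15] found that in highly dependable systems the likelihood ratio method [4], [19] estimates the largest sensitivities about as accurately as the measure. They also found that this deteriorates as regenerative cycles or time horizons grow, because the score has one term for every transition. We study whether the deterioration is a property of the problem or of the method. Our contributions are the following.

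1. We give a derivative estimator whose error bound does not count transitions belonging to a *circuit-balanced* part of the model (Theorem 2). It applies to transient and steady-state measures, under an analyticity assumption on the rates. It can be built on any unbiased simulator that is accurate near the nominal parameter, including one that uses importance sampling. Nakayama [12], [13], [14] compared derivative and performance estimators for a fixed model whose failure rates tend to zero, so that cycles are short. For long runs, centering [22] and coupling [1], [21] help substantially, but their guarantees depend on the horizon or on the speed of mixing. Our bound is nonasymptotic and assumes nothing about mixing.

2. The estimator rests on a stability theorem for complex perturbations of the rates (Theorem 1). Relative perturbation bounds for general chains [9], [17] grow with the number of states whose rates change. For the failure rate of a single component, that number is usually exponential in the size of the system. In our bound, state probabilities and the rarity of failure enter only through logarithms.

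3. We determine the worst-case black-box cost of the derivative of the mean time to failure, for reversible chains with a typical initial state (Theorem 3). It is of order $\varepsilon^{-2}\log^2(1/\varepsilon)$ runs, while $O(\varepsilon^{-2})$ runs suffice for the measure. Logarithmic losses are familiar in the estimation of analytic functions [5], and minimax bounds for finite differences appear in [8]. In those settings the algorithm sees only noisy function values. Ours also controls each transition and may branch.

4. In the same black-box setting, we identify two causes of a penalty proportional to the run length (Theorem 4). It is forced on all unbiased estimators, even for reversible chains. It is forced on all estimators when circuit balance is absent.

Section 2 specifies the models and measures. Section 3 presents the estimator and two examples, and Section 4 the lower bounds. Section 5 treats implementation, and Section 6 lists open problems. The proofs are in the Appendix.

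## 2 Problem Setting

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 2.1 Markovian Model

Let $\mathbf Y=\{Y_s:s\ge0\}$ be an irreducible continuous-time Markov chain on a finite set $E$, with generator $Q(\theta)=\{q(\theta,x,y)\}$. The chain starts in state $0$. The set $F$ of failed states is nonempty and excludes $0$. The nominal parameter value is $\theta=0$. If $\theta$ multiplies a rate by $e^\theta$, the derivative at $0$ is the sensitivity in the sense of [15].

A *circuit* is a cyclic sequence $\gamma=(x_1,\dots,x_k)$ of $k\ge2$ distinct states. Its edges are $(x_i,x_{i+1})$, where $x_{k+1}=x_1$. We make two assumptions.

**A1.** There is a family $\Gamma$ of circuits of length at most $\ell$, where $\ell\ge2$, such that
$$q(\theta,x,y)=\frac1{m_\theta(x)}\sum_{\gamma\in\Gamma:\,(x,y)\in\gamma}w_\theta(\gamma)+\tilde q(\theta,x,y),\qquad x\ne y. \tag{2.1}$$
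Here $m_\theta>0$, $w_\theta>0$, $\tilde q\ge0$ and $\sum_xm_0(x)=1$.

**A2.** There is a $\kappa\ge1$ such that each function $f$ among $m_\cdot(x)$, $w_\cdot(\gamma)$ and $\tilde q(\cdot,x,y)$ is analytic in the complex disk $|z|<1/\kappa$ and satisfies $|f(z)-f(0)|\le\kappa|z|f(0)$ there.

We call the first term of (2.1) the *circuit-balanced part*. It has invariant measure $m_\theta$ and need not be irreducible. Such representations are studied in [6] and [11], and the case $\ell=2$ is reversibility. The term is unrelated to the "balanced systems" of [15].

Transitions generated by $\tilde q$ are called *exceptional*. Their largest total rate is
$$\sigma=\max_x\sum_{y\ne x}\tilde q(0,x,y).$$
Assumption A1 excludes no chain, since one may take $\Gamma$ empty, $m$ uniform and $\ell=2$.

### 2.2 Performance Measures

Let $\alpha_B=\inf\{s\ge0:Y_s\in B\}$. The measure $r(\theta)$ is any of the four below. Each has a horizon $h$ and a normalized value $p\in(0,1]$, both evaluated at $\theta=0$.

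| Measure $r$ | Horizon $h$ | Normalized value $p$ |
|---|---|---|
| Unreliability $P\{\alpha_F\le t\}$ | $t$ | $r(0)$ |
| Expected interval unavailability $t^{-1}\int_0^tP\{Y_s\in F\}\,ds$ | $t$ | $r(0)$ |
| Mean time to failure (MTTF) $E\alpha_F$ | $\max_yE[\alpha_F\mid Y_0=y]$ | $r(0)/h$ |
| Steady-state unavailability | $\max_yE[\alpha_{\{0\}}\mid Y_0=y]$ | (mean down time per regenerative cycle)$/h$ |

Regenerative cycles begin at entrances to state $0$. Put $N=\sigma h$, which bounds the mean number of exceptional transitions over the horizon. Define
$$\Lambda=\begin{cases}\log\dfrac{e\ell}{m_0(0)\,p},&\sigma=0,\\[3mm] \log\dfrac{e\ell}{\min_xm_0(x)}\cdot\log\dfrac ep,&\sigma>0,\end{cases}
\qquad S=\kappa\ell\sqrt{1+N}\;\Lambda\log(e\Lambda). \tag{2.2}$$
The number of circuit-balanced transitions in a run does not appear in $S$.

## 3 Estimating Sensitivities

### 3.1 Stability of the Performance Measures

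**Theorem 1** *There is an absolute constant $c_0\in(0,1)$ such that, under A1 and A2, each measure of Section 2.2 extends analytically to the disk $|z|\le c_0/S$ and satisfies there*
$$|r(z)-r(0)|\le r(0)/2 .$$
*In particular, $|r'(0)|\le CS\,r(0)$.*

The path laws at two real parameter values in this disk may be almost mutually singular. The performance measure is nevertheless stable. The estimator exploits this by moving the parameter much farther than a likelihood ratio could tolerate.

### 3.2 The Estimator

Fix $0<\rho\le c_0/S$ and an integer $K\ge1$. Suppose that for each real $|\theta|\le\rho$ we can generate, in one *run*, a random variable $Z(\theta)$ with
$$EZ(\theta)=r(\theta),\qquad EZ(\theta)^2\le Vr(\theta)^2. \tag{3.1}$$
Then $V\varepsilon^{-2}$ runs estimate $r(0)$ with root mean square error at most $\varepsilon r(0)$.

For $k=1,\dots,2K$ put
$$\phi_k=\frac{(2k-1)\pi}{2K},\qquad \omega_k=\frac{(-1)^{k+1}}{4K\sin^2(\phi_k/2)} .$$
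M. Riesz's interpolation formula [23, Chapter X] states that $\sum_k|\omega_k|=K$, and that $T'(0)=\sum_k\omega_kT(\phi_k)$ for every trigonometric polynomial $T$ of degree at most $K$.

Draw an index $k$ with probability $|\omega_k|/K$, make one run, and return
$$D=(-1)^{k+1}\,\frac{2K}{\rho}\,Z\Big(\frac\rho2\sin\phi_k\Big). \tag{3.2}$$
Randomized differences of high order go back to Polyak and Tsybakov [18]. What is new here is the admissible step $\rho$, supplied by Theorem 1.

**Theorem 2** *Under A1, A2 and (3.1),*
$$|ED-r'(0)|\le\frac{K2^{-K}}{\rho}\,r(0),\qquad ED^2\le\frac{9K^2V}{\rho^2}\,r(0)^2 .$$
*Let $0<\varepsilon\le1/2$, $\rho=c_0/S$ and $K=\lceil2\log_2(2/(\rho\varepsilon))\rceil$. Then the average of*
$$C\,S^2\log^2(S/\varepsilon)\cdot V\varepsilon^{-2}$$
*independent copies of $D$ estimates $r'(0)$ with root mean square error at most $2\varepsilon r(0)$.*

Thus a derivative requires $(\kappa\ell)^2(1+N)$ times as many runs as the measure, apart from logarithms.

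### 3.3 Two Examples

#### 3.3.1 Shared Repair with Failure Propagation

Consider $n$ components, each with at most two failure modes. Component $i$ fails in mode $j$ at rate $\lambda_{ij}$. When $|x|$ components are down, it is repaired at rate $\mu_{ij}/|x|$. The set $F$ is arbitrary. This chain is reversible, with
$$m(x)\propto|x|!\prod\lambda_{ij}/\mu_{ij},$$
where the product runs over the failed components and their modes.

If $\theta$ multiplies by $e^\theta$ a rate shared by $k$ components, A2 holds with $\kappa=2k$. If all rates are within a factor $R$ of one another, then $\log(1/\min m_0)=O(n\log(2nR))$. Hence $S$ is polynomial in $n$, $\log R$ and $\log(1/p)$. A regenerative cycle, in contrast, may contain exponentially many transitions.

Failure propagation and common-cause failures can be placed in $\tilde q$. Consider the first computing system in Section 6.2 of [15], with random-order repair interpreted as processor sharing. Only the propagating processor failures are exceptional, and $\sigma\le2\times10^{-5}$ per hour. At the longest mission time studied there, $N<0.03$.

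#### 3.3.2 Independent Subsystems

Suppose the system consists of any number of independent irreducible subsystems, each with at most $\ell$ states. Their repair disciplines and internal dependencies are arbitrary, and so is $F$.

Within a subsystem, weight each set of edges by the product of its rates. Let $m(x)$ be the total weight of the spanning trees directed toward $x$. Let $w(\gamma)$ be the total weight of the edge sets in which every state has one outgoing edge and $\gamma$ is the only circuit. Adding $(x,y)$ to a tree directed toward $x$ gives the classical identity
$$m(x)q(x,y)=\sum_{\gamma\ni(x,y)}w(\gamma).$$

For the whole system, take the product of the measures $m$. Multiply each circuit weight by the masses of the states of the other subsystems, and normalize. This gives A1 with $\sigma=0$. If $\theta$ multiplies some rates of one subsystem by $e^\theta$, then A2 holds with $\kappa=2\ell$.

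## 4 Lower Bounds on the Cost of a Sensitivity

### 4.1 The Simulation Model

A *two-label model* has a single failed state and generator
$$Q(\theta)=\tfrac{1+\theta}2P_++\tfrac{1-\theta}2P_--I,$$
where $P_+$ and $P_-$ are stochastic matrices. At each step it draws a label $\xi=\pm1$ with mean $\theta$ and moves according to $P_\xi$. In this section $r$ is the MTTF, which equals the mean number of steps to failure. The score at $\theta=0$ is the sum of the labels.

An algorithm starts with a *ticket* for state $0$. In one *call*, it submits any ticket it holds and a label $\xi$ of its choice. The simulator makes an independent $P_\xi$-step from that ticket's state, and either reports failure or issues a ticket for the new state. Tickets can be reused, but they do not reveal their states. A related model of rewinding, without labels, is studied in [2].

This model includes likelihood ratios, finite differences, adaptive importance sampling of the labels, and splitting. It excludes algorithms that inspect the states or the transition matrices, or that reuse the simulator's random numbers.

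For an integer $L\ge2$, we count $L$ calls as one run and consider two classes.

- $\mathcal M(L)$ consists of the two-label models with $r(0)\ge L/2$ and $h\le5L$.
- $\mathcal R(L)$ consists of the models in $\mathcal M(L)$ for which $P_+$ and $P_-$ are reversible with respect to a common probability $m$ with $m(0)\ge1/3$.

On $\mathcal R(L)$ we have $\kappa=1$, $\ell=2$, $\sigma=0$ and $p\ge1/10$, so $S\le C$.

An algorithm is *$\varepsilon$-accurate* on a class if, for every model in the class, it returns $r'(0)$ to within $\varepsilon r(0)$ with probability at least $2/3$. Its *budget* is the largest number of runs it may use. Standard simulation estimates $r(0)$ itself to this accuracy with budget $C\varepsilon^{-2}$.

### 4.2 Results

**Theorem 3** *Let $0<\varepsilon\le c$. For every $L$, some algorithm with budget $C\varepsilon^{-2}\log^2(1/\varepsilon)$ is $\varepsilon$-accurate on $\mathcal R(L)$. For all $L\ge L_0(\varepsilon)$, every algorithm that is $\varepsilon$-accurate on $\mathcal R(L)$ has budget at least $c\,\varepsilon^{-2}\log^2(1/\varepsilon)$.*

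The difficulty in the lower bound is that the algorithm may vary its labels on any time scale. We construct chains that respond on many scales at once. Any sequence of labels acts like a slowly varying parameter on most of those scales.

**Theorem 4** *Let $L\ge2$.*

*(i) Suppose an algorithm has finite expected work, and its output $D$ is unbiased for $r'(0)$, on every model in $\mathcal R(L)$. Then on some model in $\mathcal R(L)$,*
$$\frac{\operatorname{Var}D}{r(0)^2}\cdot E[\text{number of runs}]\ge cL .$$

*(ii) For $0<\varepsilon\le c$, every algorithm that is $\varepsilon$-accurate on $\mathcal M(L)$ has budget at least $cL\varepsilon^{-2}$. This remains true for models with $O(L^2)$ states.*

By Theorem 3 and part (i), the run-length penalty on $\mathcal R(L)$ is the price of exact unbiasedness. For the models in part (ii), taking $\Gamma$ empty gives $N\le5L$ and $\Lambda=O(\log L)$. Hence the factor $1+N$ in the cost bound of Theorem 2 cannot be replaced by a smaller power of $1+N$.

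## 5 Implementation Issues

The estimator needs only an upper bound on $S$ and a simulator that accepts perturbed rates. The decomposition (2.1) is not used during simulation, and no rates are differentiated.

One run can serve $d$ parameters. Suppose A2 holds with the same $\kappa$ along every direction $\eta\in\{-1,1\}^d$. As in simultaneous perturbation [20], draw $\eta$ uniformly, compute $D$ along $\eta$, and return $\eta D$. Since $E\eta\eta^T=I$, each coordinate satisfies the bounds of Theorem 2. The common value of $\kappa$ may grow with $d$.

Our errors are measured against $r(0)$. They give relative accuracy for sensitivities of the order of $r(0)$ or larger, but not for much smaller ones. We have not optimized the constants and report no experiments. When runs are short, the likelihood ratio method may well be preferable.

## 6 Summary and Directions for Future Work

Under A1, A2 and (3.1), with $\kappa$ and $\ell$ bounded, the extra cost of a sensitivity is controlled, up to logarithms, by the number of exceptional transitions. On the reversible class of Section 4, the worst-case black-box cost is known up to a constant factor, and attaining it requires bias. Three questions remain.

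1. What is the best dependence of $S$ on $\ell$ and $\Lambda$? The examples in [3] show that even reversible chains can react strongly to bounded changes of their rates.
2. Our $L_0(\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$. What is the optimal cost when $L$ is polynomial in $1/\varepsilon$?
3. Does a comparable result hold for a large system with one shared first-come first-served or priority repair queue?

## References

[1] D. F. Anderson (2012), "An Efficient Finite Difference Method for Parameter Sensitivities of Continuous Time Markov Chains," *SIAM J. Numer. Anal.* **50**, pp. 2237–2258.

[2] A. Azarmehr, S. Behnezhad, A. Ghafari, and M. Sudan (2026), "Markov Chains with Rewinding," arXiv:2602.16028.

[3] J. Ding and Y. Peres (2013), "Sensitivity of Mixing Times," arXiv:1304.0244.

[4] P. W. Glynn (1990), "Likelihood Ratio Gradient Estimation for Stochastic Systems," *Comm. ACM* **33**, pp. 75–84.

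[5] Y. K. Golubev, B. Y. Levit, and A. B. Tsybakov (1996), "Asymptotically Efficient Estimation of Analytic Functions in Gaussian Noise," *Bernoulli* **2**, pp. 167–181.

[6] S. L. Kalpazidou (1995), *Cycle Representations of Markov Processes*, Springer.

[7] T. Kato (1966), *Perturbation Theory for Linear Operators*, Springer.

[8] H. Lam, H. Li, and X. Zhang (2020), "Minimax Efficient Finite-Difference Stochastic Gradient Estimators Using Black-Box Function Evaluations," arXiv:2007.04443.

[9] S. Liang and R. Bao (2026), "A Universal Control Budget for First-Passage Kinetics," arXiv:2608.06368.

[10] R. Lyons and Y. Peres (2016), *Probability on Trees and Networks*, Cambridge University Press.

[11] P. Mathieu (2006), "Carne–Varopoulos Bounds for Centered Random Walks," *Ann. Probab.* **34**, pp. 987–1011.

[12] M. K. Nakayama (1995), "Asymptotics of Likelihood Ratio Derivative Estimators in Simulations of Highly Reliable Markovian Systems," *Management Science* **41**, pp. 524–554.

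[13] M. K. Nakayama (1996), "General Conditions for Bounded Relative Error in Simulations of Highly Reliable Markovian Systems," *Adv. Appl. Prob.* **28**, pp. 687–727.

[14] M. K. Nakayama (1998), "On Derivative Estimation of the Mean Time to Failure in Simulations of Highly Reliable Markovian Systems," *Operations Research* **46**, pp. 285–290.

[15] M. K. Nakayama, A. Goyal, and P. W. Glynn (1990), "Likelihood Ratio Sensitivity Analysis for Markovian Models of Highly Dependable Systems," Technical Report 54, Department of Operations Research, Stanford University. Published in *Operations Research* **42** (1994), pp. 137–157.

[16] J. Nash (1958), "Continuity of Solutions of Parabolic and Elliptic Equations," *Amer. J. Math.* **80**, pp. 931–954.

[17] C. A. O'Cinneide (1993), "Entrywise Perturbation Theory and Error Analysis for Markov Chains," *Numer. Math.* **65**, pp. 109–120.

[18] B. T. Polyak and A. B. Tsybakov (1990), "Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization," *Problems Inform. Transmission* **26**, pp. 126–133.

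[19] M. I. Reiman and A. Weiss (1989), "Sensitivity Analysis for Simulations via Likelihood Ratios," *Operations Research* **37**, pp. 830–844.

[20] J. C. Spall (1992), "Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation," *IEEE Trans. Automat. Control* **37**, pp. 332–341.

[21] J. Wang and C.-H. Rhee (2026), "Unbiased Derivative Estimation for Stationary Mean of Parameterized Markov Chains," arXiv:2606.11487.

[22] T. Wang and P. Plecháč (2018), "Steady State Sensitivity Analysis of Continuous Time Markov Chains," arXiv:1804.00585.

[23] A. Zygmund (1959), *Trigonometric Series*, Vol. II, Cambridge University Press.

## 7 Appendix

### 7.1 Perturbing the Circuit-Balanced Part

Write $Q[m,w]$ for the matrix with zero row sums whose off-diagonal entries are given by the first term of (2.1). For $B\subset E$, a superscript $B$ means that the rows indexed by $B$ are set to zero.

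Fix $B$, a state $x\notin B$, and a set $A$ that either contains $B$ or is disjoint from it. For $t>0$ put
$$P(m,w,t)=\big(\exp(tQ[m,w]^B)1_A\big)(x).$$
If the stopped chain cannot reach $A$ from $x$, this vanishes for all weights, real or complex. Otherwise it is positive for all positive weights. In that case, which we now assume, define
$$\lambda(m,w,t)=\log\frac{e\sum_ym(y)}{m(x)P(m,w,t)}\ge1 .$$

**Lemma 1** *For positive $u_i$ and $v_i$, indexed modulo $k$,*
$$\Big|\sum_iu_i(v_{i+1}-v_i)\Big|\le6k\sum_i\Big[u_i(\sqrt{v_{i+1}}-\sqrt{v_i})^2+v_{i+1}(\sqrt{u_{i+1}}-\sqrt{u_i})^2\Big].$$

**Proof.** Put $a_{2i}=\sqrt{u_iv_i}$, $a_{2i+1}=\sqrt{u_iv_{i+1}}$ and $T=\sum_j|a_{j+1}-a_j|$. The right side is $6k\sum_j(a_{j+1}-a_j)^2\ge3T^2$. The left side is $|\sum_i(a_{2i+1}^2-a_{2i}^2)|$.

Let $a^*$ and $a_*$ be the largest and smallest $a_j$, so that $a^*-a_*\le T/2$. If $a_*\le a^*/2$, then $a^*\le T$, and the left side is at most $2a^*T\le2T^2$.

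Otherwise put $f(a)=a^2-2(a^*)^2\log a$. On $[a_*,a^*]$ we have $|f'|\le6(a^*-a_*)\le3T$. Since $\prod a_{2i}=\prod a_{2i+1}$, the left side equals $|\sum_i(f(a_{2i+1})-f(a_{2i}))|\le3T^2$. ∎

The next proof uses entropy dissipation, a method that goes back to Nash [16], in both directions of time.

**Lemma 2** *For positive weights with $|\log(w'/w)|\le\delta$, we have $\lambda(m,w',t)\ge e^{-24\ell\delta}\lambda(m,w,t)$.*

**Proof.** Scale $m$ and $w$ together so that $\sum m=1$. Let $\dot P$ denote the derivative of $P$ when each $\log w(\gamma)$ moves with velocity $a(\gamma)\in[-1,1]$. It suffices to show that $|\dot P|\le24\ell P\lambda$, since this says $|\dot\lambda|\le24\ell\lambda$.

In this proof $Q=Q[m,w]$ has entries $q(y,y')$, and $Q^*$ is its adjoint in $L^2(m)$. Because $m$ is invariant, $Q^*$ is also a generator. Put
$$u_s(y)=\frac{\Pr\{Y_s=y,\ \alpha_B>s\mid Y_0=x\}}{m(y)},\qquad v_s=\exp((t-s)Q^B)1_A .$$
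Outside $B$ we have $\partial_su=Q^*u$ and $\partial_sv=-Qv$. On $B$ we have $u=0$ and $v=\beta$, where $\beta=0$ if $A\cap B=\emptyset$ and $\beta=1$ otherwise. Duhamel's formula gives
$$\dot P=\int_0^t\sum_\gamma a(\gamma)w(\gamma)\sum_iu_s(x_i)\big(v_s(x_{i+1})-v_s(x_i)\big)\,ds .$$
The inner sum is unchanged if $u$ and $v$ are replaced by $\bar u=u+P$ and $\bar v=v+P$.

Let $\Psi(a,b)=a\log(a/b)-a+b$, and recall that $\Psi(a,b)\ge(\sqrt a-\sqrt b)^2$. Lemma 1 gives $|\dot P|\le6\ell(I_1+I_2)$, where
$$I_1=\int_0^t\sum_{y\ne y'}m(y)q(y,y')\,\bar u_s(y)\,\Psi(\bar v_s(y'),\bar v_s(y))\,ds,$$
$$I_2=\int_0^t\sum_{y\ne y'}m(y)q(y,y')\,\bar v_s(y')\,\Psi(\bar u_s(y),\bar u_s(y'))\,ds .$$

For any $b>0$, the function $\Phi=\Psi(\cdot,b)$ satisfies
$$\Phi(a')-\Phi(a)-\Phi'(a)(a'-a)=\Psi(a',a).$$
Take $b=\beta+P$. Then $\Phi(\bar v)$ and $\Phi'(\bar v)$ vanish on $B$, so
$$\frac d{ds}\sum m\,\bar u\,\Phi(\bar v)=\sum m\big[(Q^*\bar u)\Phi(\bar v)-\bar u\,\Phi'(\bar v)Q\bar v\big]=\sum m\,\bar u\big[Q\Phi(\bar v)-\Phi'(\bar v)Q\bar v\big].$$
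This is the integrand of $I_1$. Thus $I_1$ is the increase of $\sum m\bar u\Phi(\bar v)$ over $[0,t]$. We bound it using $\Psi(a+P,P)\le a\log(1+a/P)$.

- If $\beta=0$, the value at time $t$ is at most $2P\,\Psi(1+P,P)\le2P\log(1+1/P)$. The value at time $0$ is nonnegative.
- If $\beta=1$, the value at time $t$ is at most $\Psi(P,1+P)\le1$, because $\sum_{y\notin A}m(y)\bar u_t(y)\le1$. The value at time $0$ is at least $\Psi(2P,1+P)\ge1-P-2P\log(1/P)$.

In both cases $I_1\le2P\lambda$.

The same calculation, with $Q$ and $Q^*$ interchanged, shows that $I_2$ is the decrease of $\sum m\,\bar v\,\Psi(\bar u,P)$ over $[0,t]$. Hence
$$I_2\le2P\,m(x)\,\Psi\big(1/m(x)+P,\,P\big)\le2P\log\Big(1+\frac1{m(x)P}\Big)\le2P\lambda .\qquad∎$$

**Lemma 3** *Suppose positive weights satisfy $|\log(m'/m)|\le\delta$ and $|\log(w'/w)|\le\delta$, where $0<\delta\le1/4$. Then*
$$P(m',w',t)\le e^3P(m,w,t)\exp\{96\ell\delta\,\lambda(m,w,t)\}.$$

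**Proof.** The stopped chain $Y'$ with weights $(m',w)$ is a time change of the stopped chain $Y$ with weights $(m,w)$. Its speed lies in $[e^{-\delta},e^\delta]$, so
$$\int_t^{e^\delta t}1_A(Y'_s)\,ds\le e^\delta\int_{e^{-\delta}t}^{e^{2\delta}t}1_A(Y_s)\,ds .$$
Take expectations and use $(e^{3\delta}-1)/(e^\delta-1)\le4$. We obtain $s\in[t,e^\delta t]$ and $s'\in[e^{-\delta}t,e^{2\delta}t]$ with $P(m',w,s)\le4P(m,w,s')$.

Rescaling time is the same as rescaling $w$. Also, the two normalized masses of $x$ differ by a factor of at most $e^{1/2}$. Two applications of Lemma 2 therefore give
$$\lambda(m',w',t)\ge e^{-48\ell\delta}\lambda(m',w,s)\ge e^{-48\ell\delta}\big(\lambda(m,w,s')-2\big)\ge(1-96\ell\delta)\lambda(m,w,t)-2 .$$
Exponentiating proves the lemma. ∎

For complex weights we first obtain a crude bound, by the standard argument for sectorial forms [7]. That short circuits imply a sector condition is known; see [11].

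**Lemma 4** *Let $m$ and $w$ be positive, with $\sum m=1$. If complex weights satisfy $|m'/m-1|\le1/(2\ell)$ and $|w'/w-1|\le1/(2\ell)$, then $|P(m',w',t)|\le C\ell^2m(x)^{-1/2}$.*

**Proof.** Put $\beta=\pi/(4\ell)$. All the weights $m'$ and $w'$ have argument at most $\beta$ in absolute value. Let $G$ be the restriction of $Q[m',w']$ to $E\setminus B$. If $(\zeta-G)f=g$, and $f$ is extended by zero on $B$, then
$$\zeta\sum m'|f|^2+\sum_\gamma w'(\gamma)\sum_i\big(f(x_i)-f(x_{i+1})\big)\overline{f(x_i)}=\sum m'g\bar f .$$

By Fourier expansion on a circuit of length $k$, the inner sum is a nonnegative combination of the numbers $1-e^{2\pi ij/k}$. It therefore lies in the sector $|\arg|\le\pi/2-4\beta$. So the second term on the left lies in $|\arg|\le\pi/2-3\beta$.

If $\zeta\ne0$ and $|\arg\zeta|\le\pi/2+\beta$, the first term lies in $|\arg|\le\pi/2+2\beta$. The angle between the two terms is then at most $\pi-\beta$. Hence the left side has modulus at least $\frac34|\zeta|\,\|f\|^2\sin\beta$, with norms taken in $L^2(m)$. It follows that $\|(\zeta-G)^{-1}\|\le C\ell/|\zeta|$.

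Integrate $e^{t\zeta}(\zeta-G)^{-1}$ along the rays $\arg\zeta=\pm(\pi/2+\beta)$, joined on the right by the arc $|\zeta|=1/t$. This gives $\|e^{tG}\|\le C\ell^2$. Finally, $P(m',w',t)$ equals either $(e^{tG}1_A)(x)$ or $1-(e^{tG}1_{E\setminus A})(x)$. ∎

**Proposition 1** *Assume A1 and A2, and put $P(z)=P(m_z,w_z,t)$. For every $a\ge1$ and $|z|\le c/(\kappa\ell a\log(ea))$,*
$$|P(z)|\le P(0)^{1-1/a}\big(e\ell/m_0(x)\big)^{1/a}.$$

**Proof.** Let $\lambda=\log(e\ell/(m_0(x)P(0)))$ and $f(\zeta)=P(\zeta/(4\kappa\ell))/P(0)$. The inequality
$$|f(\zeta)|\le Ce^{48\lambda|\zeta|}$$
holds on $[-1,1]$ by Lemma 3, with $\delta=|\zeta|/(2\ell)$. It holds on the unit circle by Lemma 4.

On the upper half-disk consider the harmonic function $U(\zeta)=\operatorname{Re}[\zeta+(2i/\pi)\zeta\log\zeta-2i\zeta]$, that is,
$$U(ue^{i\phi})=u\Big[\Big(1-\frac{2\phi}\pi\Big)\cos\phi+\frac2\pi\sin\phi\,\log\frac1u+2\sin\phi\Big].$$
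It equals $|\zeta|$ on the diameter. On the semicircle it is at least $(1-\sin\phi)^2+2\sin\phi\ge1$. Everywhere it is at most $3\chi(|\zeta|)$, where $\chi(u)=u\log(e/u)$. The maximum principle for $\log|f|$, applied to each half-disk, gives
$$|f(\zeta)|\le C\exp\{144\lambda\chi(|\zeta|)\}.$$

To remove the prefactor, define $u_0\in(0,1)$ by $144\lambda\chi(u_0)=1$. For $|\zeta|\ge u_0$, the prefactor can be absorbed into the exponent. For $|\zeta|\le u_0$, the Schwarz lemma gives $|f(\zeta)-1|\le C|\zeta|/u_0\le C\lambda\chi(|\zeta|)$, because $\chi(u)/u$ is decreasing.

Thus $|f(\zeta)|\le\exp\{C\lambda\chi(|\zeta|)\}$ throughout the disk. This is at most $e^{\lambda/a}$ when $|\zeta|\le c/(a\log(ea))$. ∎

### 7.2 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Let $\nu=2\lceil2\log(e/p)\rceil$. This is an even integer with $4\le\nu\le6\log(e/p)$. For the full model put $P_z(s)=(\exp(sQ(z)^B)1_A)(x)$. We claim that
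$$|P_z(s)|\le C\,P_0(s)^{1-1/\nu}e^{s/(2e\nu h)}\qquad(s\ge0,\ |z|\le c/S). \tag{7.1}$$
The claim is for $x=0$ when $\sigma=0$, and for every $x\notin B$ when $\sigma>0$. When $\sigma=0$, it follows from Proposition 1 with $a=6\Lambda$.

*Exceptional transitions.* Suppose $\sigma>0$, and merge $B$ into one absorbing state. Let $\tilde Q(z)$ be the generator with rates $\tilde q$, and put $J_z=I+\tilde Q(z)^B/(2\sigma)$. The diagonal entries of $J_0$ are at least $1/2$. Hence $|J_z-J_0|\le\kappa|z|J_0$ entrywise.

Put $b=\log(e\ell/\min m_0)$, so that $|E|\le e^b$. Let $R$ be the radius in Proposition 1 for $a=\nu b$.

Let $T_z$ be either $J_z$ or the transition matrix of the stopped circuit-balanced part over some time interval. Fix $y$, draw $y'$ from $T_0(y,\cdot)$, and set $W(z)=T_z(y,y')/T_0(y,y')$. Then $W(0)=1$ and $EW(z)=1$.

For $|z|\le R$ we also have $E|W(z)|^\nu\le e^2$. This is immediate for $J_z$. In the other case, Proposition 1 gives
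$$E|W(z)|^\nu\le e\sum_{y'}T_0(y,y')^{1-1/b}\le e|E|^{1/b}\le e^2 .$$

Expand $W(z)^{\nu/2}=1+\sum_{j\ge1}a_j(z/R)^j$. Parseval's identity gives $E|a_j|^2\le e^2$, and $EW'(0)=0$ gives $Ea_1=0$. Therefore, for $u=|z|/R\le1/2$,
$$E|W(z)|^\nu\le1+4eu^2+4e^2u^2\le1+41u^2. \tag{7.2}$$

The full chain follows its circuit-balanced part and makes a $J$-transition at each point of an independent Poisson process of rate $2\sigma$. The corresponding series for $\exp(sQ(z)^B)$ is valid for complex $z$.

Let $n$ be the number of Poisson points in $[0,s]$. Record the state just before and after each point, and at time $s$. Then $P_z(s)=E[1_A(Y_s)\mathcal W]$ under the nominal law of the stopped chain, where $\mathcal W$ is a product of $2n+1$ ratios of the kind just considered. Successive conditioning and (7.2) give
$$E|\mathcal W|^\nu\le E(1+41u^2)^{2n+1}\le Ce^{Cu^2\sigma s}.$$
Hölder's inequality now yields (7.1) whenever $u\le c/\sqrt{1+\sigma h}$. Since $\nu b\le6\Lambda$, this covers a disk of radius $c/S$.

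*The four measures.* By the Schwarz lemma, it suffices to prove $|r(z)|\le Cr(0)$ on a disk of radius $c/S$. Note that $p^{-2/\nu}\le e$.

For unreliability, use (7.1) with $A=B=F$ and $s=t$. For interval unavailability, take $B=\emptyset$ and $A=F$, average over $s\le t$, and apply Jensen's inequality.

Next suppose $A\cap B=\emptyset$ and $h=\max_yE[\alpha_B\mid Y_0=y]$. Markov's inequality and the Markov property give $P_0(s)\le e^{1-s/(eh)}$. By (7.1), the function $g_{A,x}(z)=\int_0^\infty P_z(s)\,ds$ is analytic. Hölder's inequality gives
$$|g_{A,x}(z)|\le C\int_0^\infty P_0(s)^{1-2/\nu}e^{-s/(2e\nu h)}ds\le C\,g_{A,x}(0)^{1-2/\nu}h^{2/\nu}. \tag{7.3}$$
Taking $B=F$, $A=E\setminus F$ and $x=0$ settles the MTTF.

For steady-state unavailability with $\sigma=0$, the bound follows directly from $r(z)=m_z(F)/m_z(E)$ and A2. For $\sigma>0$, take $B=\{0\}$. The regenerative ratio formula reads
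$$r(z)=\frac{n_F(z)}{1+n_{E\setminus\{0\}}(z)},\qquad n_A(z)=\sum_{x\ne0}q(z,0,x)\,g_{A,x}(z).$$
For $\kappa|z|\le1/2$ we have $|q(z,0,x)|\le3q(0,0,x)$. For both choices of $A$, the average of $g_{A,x}(0)$ over the first jump from $0$ is at least $ph$. Thus (7.3) and Jensen's inequality give $|n_A(z)|\le Cn_A(0)$.

By the Schwarz lemma, the denominator keeps at least half its nominal modulus on a disk smaller by a constant factor. The required bound follows. ∎

**Proof of Theorem 2.** Let $f(u)=r(\rho u/2)$. By Theorem 1, its $j$th Taylor coefficient is at most $2^{-j}r(0)/2$ in modulus for $j\ge1$. So its Taylor polynomial of degree $K$ differs from $f$ by at most $2^{-K}r(0)/2$ on $[-1,1]$.

Apply Riesz's formula to this polynomial, evaluated at $\sin\phi$. We obtain
$$\Big|\sum_k\omega_kf(\sin\phi_k)-f'(0)\Big|\le K2^{-K}r(0)/2 .$$
Multiplying by $2/\rho$ gives the bias bound. The second moment bound follows from (3.1) and $r(\theta)\le3r(0)/2$. For the stated choice of $K$ we have $K2^{-K}\le2\cdot2^{-K/2}\le\rho\varepsilon$, which gives the last assertion. ∎

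### 7.3 Proof of Theorem 3

For the upper bound, let $Z(\theta)$ be the number of steps to failure. The time $\alpha_F$ is a sum of $Z(\theta)$ unit exponentials, so $EZ(\theta)^2\le E_\theta\alpha_F^2$. By (7.1) and $P_0(s)\le e^{1-s/(eh)}$, this is at most $CL^2$. Thus (3.1) holds with $V\le C$.

Apply Theorem 2 with $\varepsilon/10$ in place of $\varepsilon$. Chebyshev's inequality controls the error, and Markov's inequality controls the number of calls.

The lower bound needs two lemmas. Put $\varphi_s(\theta)=(1+s\theta)/(2+s\theta)$.

**Lemma 5** *Let $K$ be odd, and let $s_i=i/(2K)$ for $0<|i|\le2K$. There are reals $a_i$, with $\sum a_i=0$ and $|a_i|\le2e^{7K}$, such that $\Delta=\sum_ia_i\varphi_{s_i}$ satisfies $|\Delta|\le1$ on $[-1,1]$, $\Delta(0)=0$ and $|\Delta'(0)|=K$.*

**Proof.** Let $T_K$ be the Chebyshev polynomial, and put
$$\Delta(\theta)=\frac{T_K(\theta)(1-\theta^2)^K}{\prod_i(1+s_i\theta/2)} .$$
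On $[-1,1]$ the denominator is at least $(1-\theta^2/4)^{2K}\ge(1-\theta^2)^K$. The three stated properties of $\Delta$ follow.

The numerator has smaller degree than the denominator. Hence $\Delta=\sum_ib_i/(1+s_i\theta/2)$, with $\sum b_i=\Delta(0)=0$. At $\theta=-2/s_i$ the numerator has modulus at most $16^K|s_i|^{-3K}$, while
$$\prod_{j\ne i}|1-s_j/s_i|=\frac{(2K+i)!\,(2K-i)!}{|i|^{4K}}\ge(e|s_i|)^{-4K}.$$
So $|b_i|\le(16e^4)^K\le e^{7K}$. Since $1/(1+s\theta/2)=2-2\varphi_s(\theta)$, we may take $a_i=-2b_i$. ∎

**Lemma 6** *Let $|s|\le1$ and $\xi_1,\dots,\xi_W\in\{-1,1\}$. For $\tau_j=2^{j+1}$, $j\ge1$, define $\theta_0^j=0$, $\psi_0^j=1/2$ and*
$$\theta^j_n=\theta^j_{n-1}+\frac{\xi_n-\theta^j_{n-1}}{\tau_j},\qquad \psi^j_n=\psi^j_{n-1}+\frac{1+s\xi_n-(2+s\xi_n)\psi^j_{n-1}}{\tau_j}.$$
*Then $\sum_{j\ge1}\sum_{n\le W}\big(\psi^j_n-\varphi_s(\theta^j_n)\big)^2\le CW$.*

**Proof.** Fix $j$ and omit it from the notation. We have $|\theta_n|\le1$ and $0\le\psi_n\le1$. Put $U_n=(1-\psi_n)e^{s\theta_n}$ and $\Phi(\theta)=e^{s\theta}/(2+s\theta)$. When $U_n-U_{n-1}$ is expanded, the first-order terms in $\xi_n$ cancel:
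$$U_n-U_{n-1}=\frac{2+s\theta_{n-1}}\tau\big(\Phi(\theta_{n-1})-U_{n-1}\big)+O(\tau^{-2}).$$

Define $\bar\theta_0=0$ and $\bar\theta_n=\bar\theta_{n-1}+d_{n-1}/\tau$, where $d_n=\theta_n-\bar\theta_n$. Then $R_n=U_n-\Phi(\bar\theta_n)$ satisfies $R_0=0$ and
$$|R_n|\le(1-1/\tau)|R_{n-1}|+C(|d_{n-1}|+1/\tau)/\tau .$$
Also $|\psi_n-\varphi_s(\theta_n)|\le C(|R_n|+|d_n|)$. Young's convolution inequality gives
$$\sum_{n\le W}(\psi_n-\varphi_s(\theta_n))^2\le C\sum_{n\le W}d_n^2+CW\tau^{-2}.$$

Extend $\xi$ by zero. The sequence $d$ is a linear filter of $\xi$, with transfer function $\tau(1-\zeta)/(\tau-(\tau-1)\zeta)^2$ on $|\zeta|=1$. Writing $u=|1-\zeta|$, its modulus is
$$\frac{\tau u}{1+\tau(\tau-1)u^2}\le\min\Big(\tau u,\frac2{\tau u}\Big).$$
The squares of these bounds have a uniformly bounded sum over dyadic $\tau$. Parseval's identity gives $\sum_j\sum_n(d_n^j)^2\le CW$. ∎

**Proof of the lower bound.** Let $K$ be the largest odd integer not exceeding $\frac18\log(1/\varepsilon)$. Put
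$$\delta=\frac{2\varepsilon}K,\qquad \omega_i^\pm=\frac1{4K}\pm\delta a_i,\qquad G_\pm=\sum_i\omega_i^\pm\varphi_{s_i}.$$
For small $\varepsilon$ we have $\omega_i^\pm\ge1/(8K)$, and each family sums to one. On $[-1,1]$ it follows that $1/8\le G_\pm\le2/3$ and $|G_+-G_-|\le2\delta$. Moreover, $G_\pm(0)=1/2$ and $G_\pm'(0)=\pm\delta\Delta'(0)$.

We show that a budget of
$$b=\frac1{3200\delta^2}=\frac{K^2}{12800\,\varepsilon^2}$$
runs is insufficient.

*Step 1: two models.* Fix a sign and omit it from the notation. Let $M$ be a large integer, and let $L$ be much larger. The operational states are $0$, $1$, and intermediate states $(i,j)$ with $0<|i|\le2K$ and $1\le j\le M$. Define kernels $H_\xi$ by
$$H_\xi(0,(i,j))=\frac{\omega_i(1+s_i\xi)}{ML},\qquad H_\xi((i,j),0)=\frac{1+s_i\xi}{\tau_j},$$
$$H_\xi(1,(i,j))=\frac{\omega_i}{ML},\qquad H_\xi((i,j),1)=\frac1{\tau_j},$$
with the remaining probability on the diagonal. Both kernels are reversible for the masses $m(0)=m(1)=1$ and $m(i,j)=\omega_i\tau_j/(ML)$. The intermediate states have total mass at most $\tau_M/L$.

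To obtain $P_\xi$, let a step from state $1$ fail with probability $1/L$. All other steps follow $H_\xi$, and the failed state returns to $1$. Reversibility is preserved if state $1$ is given mass $L/(L-1)$ and the failed state mass $1/(L-1)$.

The mean hitting time is the sum of mass times voltage, for a unit current from $0$ to the grounded failed state [10, Chapter 2]. The effective conductance between $0$ and $1$ is $G(\theta)/L$. Therefore
$$r(\theta)=(L-1)\Big(1+\frac L{L-1}+\sum_{i,j} m(i,j)\Big)+\frac L{G(\theta)}\Big(1+\sum_{i,j} m(i,j)\varphi_{s_i}(\theta)\Big).$$
Also $h\le r(0)+\tau_M$, since every path from $0$ to failure passes through $1$.

As $L\to\infty$, we have $r_\pm(0)/L\to4$, and the two values $r'_\pm(0)/L$ tend to $8\varepsilon$ and $-8\varepsilon$ in some order. For large $L$, both models thus belong to $\mathcal R(L)$, and their intervals of acceptable answers are disjoint. It suffices to show that the laws of the algorithm's output under the two models are at total variation distance less than $1/3$.

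*Step 2: idealized simulators.* The tickets form a tree, and each ticket has a history of labels $\xi_1,\dots,\xi_n$. For each sign, define an idealized simulator with only the states $0$ and $1$. A call on such a ticket switches the state with probability $g_n/L$, where
$$g_n=\frac1M\sum_{j=1}^MG(\theta_n^j).$$

In both the actual and the idealized simulators, failures can be generated as follows. Each call is independently a *probe* with probability $1/L$. Failure is reported exactly when a probe's input ticket is in state $1$, and the new ticket is then discarded.

Suppose that all switches and probes in the idealized simulators are revealed. Each call contributes at most
$$\frac{(2\delta/L)^2}{(1/(8L))(1/2)}=\frac{64\delta^2}L$$
to the Kullback–Leibler divergence between the two signs. By the chain rule and Pinsker's inequality, the idealized output laws are within $\sqrt{32\delta^2b}=0.1$ in total variation.

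*Step 3: comparison along one line of descent.* Fix a label sequence of length at most $bL$. Start the $H$-chain at some depth $k$ in state $0$ or $1$. Let $y_n$ be its density at depth $n$, with respect to the masses for $H$.

Reversibility gives $y_n=H_{\xi_n}y_{n-1}$, so $0\le y_n\le1$. The values $y_n(0)$ and $y_n(1)$ change by $O(1/L)$ per step, and their sum is $1-O(\tau_M/L)$.

Let $\psi_n^{ij}$ be the sequence of Lemma 6 for $s=s_i$, and put
$$e_n^{ij}=y_n(i,j)-y_n(1)-\psi_n^{ij}\big(y_n(0)-y_n(1)\big).$$
The recursions give $e^{ij}_n=(1-(2+s_i\xi_n)/\tau_j)\,e^{ij}_{n-1}+O(1/L)$. Hence $\sum_n|e_n^{ij}|\le C(1+b)\tau_M$. Furthermore,
$$y_{n+1}(1)-y_n(1)=\frac1{ML}\sum_{i,j}\omega_i\Big[\psi_n^{ij}\big(y_n(0)-y_n(1)\big)+e_n^{ij}\Big].$$
In the idealized chain, the probability $\hat y_n$ of state $1$ satisfies $\hat y_{n+1}-\hat y_n=g_n(1-2\hat y_n)/L$.

Subtract the two recursions. The previous difference is multiplied by $1-2g_n/L\in[0,1]$, so the errors at most add. Lemma 6 and the Cauchy–Schwarz inequality give, for each $i$,
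$$\sum_{j\le M}\sum_n|\psi_n^{ij}-\varphi_{s_i}(\theta_n^j)|\le CbL\sqrt M .$$
Consequently, between any two depths and from either state $0$ or $1$, the actual and idealized transition laws differ in total variation by at most
$$\eta=C\big(b/\sqrt M+(1+b)\tau_M/L\big).$$

*Step 4: adaptivity and branching.* Condition on the algorithm's own random numbers and on the set of call indices that are probes. With probability at least $0.99$, there are at most $b'=100b$ probes.

The execution is then determined by the binary string that records which probes find state $1$. There are at most $2^{b'}$ such strings. Each determines a fixed labeled tree. The probability of the string is the probability that the hidden chain, run on that fixed tree, gives the prescribed results at the probed tickets.

The subtree spanned by the root and the probed tickets splits into at most $2b'$ segments, whose endpoints are the root, probed tickets and branch points. Couple the actual and idealized chains one segment at a time, using Step 3. The two probabilities of each string then differ by at most $2b'\eta$.

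So the actual and idealized output laws are within $0.01+2^{b'+1}b'\eta$. Choose $M$, and then $L_0(\varepsilon)$, so that this is at most $0.02$ for all $L\ge L_0(\varepsilon)$. By Step 2, the two actual output laws are within $0.14<1/3$. ∎

### 7.4 Proof of Theorem 4

Let $X$ be a chain on a finite set of operational states, with $X_0=0$ and kernels $H_\xi$. Let $f$ be a function on these states, and suppose $|\lambda|\max|f|\le1/2$. In *model $\lambda$*, a step from $x$ fails with probability $(1+\lambda f(x))/L$ and otherwise follows $H_\xi$.

Put $\Sigma_n=\xi_1+\dots+\xi_n$ and $g_n=E[f(X_n)\mid\xi_1,\dots,\xi_n]$. Expectations in the next two displays use fair labels. The derivative of the MTTF with respect to $\theta$ is
$$r'_\lambda(0)=\sum_{n\ge0}E\Big[\Sigma_n\prod_{k<n}\Big(1-\frac{1+\lambda f(X_k)}L\Big)\Big]. \tag{7.4}$$
Hence $r_0'(0)=0$, and
$$\frac{\partial}{\partial\lambda}r'_\lambda(0)\Big|_{\lambda=0}=-\sum_{n\ge0}(1-1/L)^nE[\Sigma_ng_n]. \tag{7.5}$$

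Let $g_n^*=\operatorname{sign}(\Sigma_n)1_{\{n\le L\}}$, and recall that $\sqrt{n/2}\le E|\Sigma_n|\le\sqrt n$. For $g=g^*$, the modulus of (7.5) is at least $L^{3/2}/9$. Changing $g$ uniformly by at most $1/20$ changes (7.5) by at most $L^{3/2}/20$.

**Part (ii).** Let $X_n=(n,\Sigma_n)$ for $n\le L$, after which $X$ moves to a sink. Choose $f$ so that $f(X_n)=g_n^*$, and let the failed state return to $0$. For $|\lambda|\le1/2$, these models belong to $\mathcal M(L)$ and have $r_\lambda(0)\le2L$.

The series (7.4) is analytic and bounded by $CL^{3/2}$ for complex $|\lambda|\le1/2$. By (7.5) and Cauchy's estimate,
$$|r'_\lambda(0)-r'_{-\lambda}(0)|\ge c\lambda L^{3/2}\qquad(0<\lambda\le c).$$
Take $\lambda=C\varepsilon/\sqrt L$, with $C$ large enough that models $\lambda$ and $-\lambda$ have disjoint intervals of acceptable answers.

The state of a ticket is determined by its labels. So each call contributes at most $C\lambda^2/L$ to the divergence between the two models. By Pinsker's inequality, the budget must be at least $c/\lambda^2\ge cL\varepsilon^{-2}$.

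**Part (i).** We first approximate $g^*$ by means of a reversible chain. Regard $g^*$ as a finitely supported function of the label counts $(n_+,n_-)$.

The functions $u^{n_+}v^{n_-}$, with $0<u,v<1$, span an algebra of functions vanishing at infinity. This algebra separates points and has no common zero. By the Stone–Weierstrass theorem, some finite sum $\sum_{j=1}^Ja_j\,u_{j,+}^{n_+}u_{j,-}^{n_-}$ is uniformly within $1/40$ of $g^*$.

Take the states $0,1,\dots,J$ and a small $\eta>0$. Put
$$H_\xi(j,0)=1-u_{j,\xi},\qquad H_\xi(0,j)=\eta(1-u_{j,\xi}),$$
with the remaining probability on the diagonal. Both kernels are reversible for $m(0)=1$ and $m(j)=\eta$.

Given the labels, the density $y_n$ of $X_n$ lies in $[0,1]$. It satisfies $y_n(0)\ge1-J\eta$ and
$$1-y_n(j)=u_{j,\xi_n}\big(1-y_{n-1}(j)\big)+(1-u_{j,\xi_n})\big(1-y_{n-1}(0)\big).$$
So $1-y_n(j)$ is within $J\eta$ of $u_{j,+}^{n_+}u_{j,-}^{n_-}$. Set $f=\sum_ja_j(1-\eta^{-1}1_{\{j\}})$. Then $g_n=\sum_ja_j(1-y_n(j))$, and we fix $\eta$ so small that $\sup|g-g^*|\le1/20$.

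Model $\lambda$ is made reversible as follows. Divide each $m(x)$ by the probability of not failing from $x$. Give the failed state a mass equal to the total flow into it, and let it return to each state in proportion to that state's flow. None of this depends on the label. For small $\eta$, and then small $|\lambda|$, the model belongs to $\mathcal R(L)$.

Let $n_\lambda$ be the algorithm's expected number of runs in model $\lambda$. Let $\mathrm{KL}(\lambda)$ be the divergence of the law of its execution in model $0$ from that in model $\lambda$.

In model $\lambda$, given the past, a call fails with probability $(1+\lambda\hat g_\lambda)/L$, where $\hat g_\lambda$ is the conditional mean of $f$ at the input ticket. The call contributes at most $8\lambda^2\hat g_\lambda^2/L$ to the divergence.

In model $0$, failures are independent of the hidden states. Hence, for each finite history, $\hat g_\lambda\to g$ as $\lambda\to0$. We also have $|g|\le2$, $|\hat g_\lambda|\le\max|f|$ and $n_0<\infty$. The chain rule and dominated convergence give
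$$\limsup_{\lambda\to0}\mathrm{KL}(\lambda)/\lambda^2\le Cn_0 .$$

The squared Hellinger distance is at most the divergence. So the Cauchy–Schwarz inequality gives
$$(E_\lambda D-E_0D)^2\le2\,\mathrm{KL}(\lambda)\,(E_0D^2+E_\lambda D^2).$$
By unbiasedness and (7.5), the left side is at least $c\lambda^2L^3$ for small $\lambda$, and $E_\lambda D\to E_0D=0$. Therefore
$$n_0\Big(\operatorname{Var}_0D+\liminf_{\lambda\to0}\operatorname{Var}_\lambda D\Big)\ge cL^3 .$$

The laws of the execution converge in total variation as $\lambda\to0$, so $\liminf n_\lambda\ge n_0$. It follows that $n_\lambda\operatorname{Var}_\lambda D\ge cL^3$, either for $\lambda=0$ or for all sufficiently small $\lambda\ne0$. Dividing by $r_\lambda(0)^2\le4L^2$ completes the proof. ∎
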